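# Strategic Manipulation as Supervision: Learning Fair Policies from Imitators without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic manipulation is usually treated as damage to a classifier's data, and fair classification is usually assumed to require outcome labels. We show that manipulation can take the place of labels. We use the model of Zhang et al. (2022), where unqualified individuals may pay a private random cost to draw features from the qualified distribution. Our decision maker sees submitted features and never sees a label. Suppose that neither qualification state is rare, and that a class of finite VC dimension contains informative classifiers that attract imitation, as well as nearly pure regions of each state. Then the decision maker can approach the full-information optimal policy under equal opportunity or demographic parity.

Learning starts slowly, because individuals imitate only when the published policy is already informative. For standard Gaussian features in $d$ dimensions, a monotone single-index qualification profile, and a cost CDF $F$ satisfying a doubling condition, the optimal start-up time is $\Theta\big(\sum_{k\le d}F(\sqrt{k/d})^{-2}\big)$. With uniform costs this is $\Theta(d\log d)$, a logarithmic factor more than supervised learning needs. For classes of polynomial VC dimension, with a fixed feature distribution and power-law costs, polynomially many individuals suffice if and only if the statistical query dimension is polynomial. Finally, in the logistic Gaussian model with uniform costs, enforcing demographic parity during learning is free, whereas enforcing exact equal opportunity with certainty prevents learning.

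## 1. Introduction

Automated decisions in lending, hiring and admissions face two well-known difficulties. Applicants adapt their features to the published rule, and the rule may treat social groups unequally. Remedies for both usually start from labeled data. Equal opportunity (Hardt et al., 2016b), for instance, compares acceptance rates among the truly qualified. Yet true qualification is often unobserved, or observed only for those who were accepted (Lakkaraju et al., 2017).

Zhang et al. (2022) analyzed the two difficulties together in a model of *imitation*. An unqualified individual can pay a private cost and receive a random draw from the feature distribution of the qualified. They characterized the optimal fair thresholds for a decision maker who knows both feature distributions, the qualification rates and the cost distributions.

This paper considers a decision maker who has none of that knowledge and no labels from which to obtain it. Can the optimal fair policy still be found? How many individuals must be observed? Do fairness interventions help or hinder the search?

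Our starting point is that imitators move the population toward the qualified. The difference between the populations seen with and without an incentive to imitate therefore reveals what qualified individuals look like. The difficulty is that imitation pays only under a policy that already favors the qualified. The decision maker must amplify an accidental correlation, and each improvement in its policy strengthens the signal available for the next.

The contributions are listed below.

1. We formulate label-free learning in the imitation game (Sec. 3) and study it for general classes under a nondegeneracy assumption (Sec. 4).
   - Every class of finite VC dimension $V$ is learnable without labels. After a start-up period that does not depend on $\varepsilon$, excess balanced error $\varepsilon$ costs the supervised rate $O(V/\varepsilon^2)$ (Thm. 4.3, Cor. 4.4).
   - For a fixed feature distribution and power-law costs, the start-up time is polynomially related to the statistical query dimension, up to a factor $V$ (Thm. 4.5).
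   - With deterministic labels and a power-law lower bound on the cost CDF, every efficient statistical query learner yields an efficient label-free learner (Thm. 4.6).
2. We determine the start-up time up to constant factors for Gaussian single-index models and all doubling cost distributions (Sec. 5, Thm. 5.2). The lower bound covers all adaptive learners and all randomized policies. It is attained by repeatedly accepting those who resemble the previous cohort's average.
3. We examine fairness (Sec. 6).
   - If the class contains nearly pure regions of both qualification states, the optimal strategic fair policy can be approximated without labels (Thm. 6.2).
   - In the logistic Gaussian model with uniform costs, demographic parity can be maintained throughout learning at no cost. Maintaining equal opportunity within $\tau$ with certainty takes $d/\tau^2$ rounds, up to a factor $\log d$ (Thm. 6.4).

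## 2. Related Work

Our behavioral model is that of Zhang et al. (2022). Xie et al. (2024) added the option of improvement, and Lv et al. (2026) studied peer imitation under individual fairness. Work on learning against strategic individuals uses labels (Hardt et al., 2016a; Dong et al., 2018; Chen et al., 2020), although active learning reduces their number (Balcan & Beyhaghi, 2025). Closest in spirit, Bechavod et al. (2021) showed that strategic behavior can help a regression learner identify meaningful features. Their learner observes every individual's label. When manipulation costs depend only on features, as in Hardt et al. (2016a), labels cannot be avoided, because the law of the submitted features does not depend on the labeling. To our knowledge, learning from strategic responses alone has not been studied before.

A separate literature learns classifiers from two unlabeled samples with different class proportions (du Plessis et al., 2013; Scott et al., 2013; Menon et al., 2015; Lu et al., 2019). Lemma 4.1 is the basic observation of that literature, and Assumption 6.1 is a quantitative form of the mutual irreducibility condition of Scott et al. (2013). In those works the two populations are given. Here the second must be created, and its distance from the first depends on what has already been learned.

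Statistical queries are due to Kearns (1998), and their dimension to Blum et al. (1994). We use the usual near-orthogonality arguments for this dimension (see Szörényi, 2009), the query decomposition of Bshouty & Feldman (2002), and the search over unknown mixture weights of Denis et al. (2005). Our general complexity measure is related to the fractional covering number of Chen et al. (2024).

The closest technical work is that of Rajaraman et al. (2023) on ridge bandits. For scalar rewards, they prove a burn-in lower bound that is an integral version of our sum, with a logarithmic loss in its lower limit. Their upper bound has a different integrand. Our observations are different, and our bounds match up to constants. Our change of measure follows Simchowitz et al. (2018), and our algorithm resembles the noisy power method (Hardt & Price, 2014). Three regimes like ours appear for online gradient descent in Ben Arous et al. (2021). Here they hold for every learner.

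## 3. Problem Formulation

There are two groups $s\in\{a,b\}$ with population shares $n_s$. We omit $s$ when discussing one group. An individual has a hidden state $Y\in\{0,1\}$, with $\alpha=\Pr(Y=1)$. Without manipulation, features have law $P_y$ given $Y=y$. The *honest distribution* is $P=\alpha P_1+(1-\alpha)P_0$, and the *qualification profile* is $\gamma(x)=\Pr(Y=1\mid X=x)$. A policy $\pi$ maps features to acceptance probabilities. We write $P\pi$ for $\mathbb E_P[\pi(X)]$.

**Best response.** An unqualified individual may draw features from $P_1$ by paying a private, strictly positive cost with CDF $F$. Thus $F(z)=0$ for $z\le0$. Qualified individuals do not manipulate. The manipulation benefit and the manipulation probability are
$$\Delta(\pi)=P_1\pi-P_0\pi=\frac{\mathrm{Cov}_P(\pi,\gamma)}{\alpha(1-\alpha)},\qquad p(\pi)=F(\Delta(\pi)).\tag{1}$$
The benefit also measures accuracy, since the balanced error of $\pi$ on honest features is $(1-\Delta(\pi))/2$.

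Submitted features have law $Q_\pi=(1-p(\pi))P+p(\pi)P_1$. Hence, for every policy $h$,
$$Q_\pi h-Ph=(1-\alpha)\,p(\pi)\,\Delta(h).\tag{2}$$
Moreover,
$$\frac{dQ_\pi}{dP}=1+p(\pi)g,\qquad g=\frac{\gamma-\alpha}{\alpha}\ge-1,\qquad Pg=0,\qquad Pg^2\le\frac1\alpha.\tag{3}$$

**Optimal (fair) policy.** Accepting a qualified individual gains $u_+$, and accepting an unqualified one loses $u_-$. With $\psi(z)=zF(z)$, the utility from one group is
$$U(\pi)=u_+\alpha P_1\pi-u_-(1-\alpha)\big(P_0\pi+\psi(\Delta(\pi))\big).\tag{4}$$
Total utility is $\sum_sn_sU_s(\pi_s)$. The *unfairness* of $(\pi_a,\pi_b)$ is the absolute difference between the groups' values of $P_1\pi$ for equal opportunity (`EqOpt`), or of $P\pi$ for demographic parity (`DP`). As in Zhang et al. (2022), both refer to the distributions before manipulation.

**The label-free game.** In each round, the decision maker (the *learner*) publishes a policy for each group. It then sees the submitted features of one fresh individual from each group. It never sees $Y$, the cost, the manipulation decision or its own utility. It may adapt and randomize, and it finally outputs a policy for each group. A constant policy has $\Delta=0$, so publishing one yields samples from $P$.

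*Motivating example.* An employer introduces a multi-part assessment and does not know which score patterns indicate skill. Candidates know who is skilled, and some will hire a skilled stand-in if that raises their chances enough. The employer can compare cohorts assessed under different rules without learning anyone's true skill.

Fix a class $\mathcal H$ of $\{0,1\}$-valued policies with VC dimension $V$ and the usual measurability properties. We assume it contains the constants and is closed under complements. Let $\overline\Delta=\sup_{h\in\mathcal H}\Delta(h)$, and fix a constant $\beta\in(0,1/2]$. The learner knows $\mathcal H$ and $\beta$.

**Assumption 3.1** (Admissible instance). The instance $(P_0,P_1,\alpha,F)$ satisfies $\alpha\in[\beta,1-\beta]$, $\overline\Delta\ge2\beta$ and $F(\overline\Delta-\beta)\ge\beta$.

The last condition says that nearly best classifiers attract some imitation. Without imitation, the learner would only ever see $P$.

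**Definition 3.2.** A policy is *good* if $\Delta(\pi)\ge\overline\Delta-\beta$. It is a *seed* if $p(\pi)\ge\beta^3/2$.

On an admissible instance a good policy has $\Delta\ge\beta$ and $p\ge\beta$, so it is a seed. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $\beta$. Proofs are in the Appendix.

## 4. Learning from manipulation alone

**Comparing two cohorts.** The procedure $\mathrm{Compare}(\pi,\zeta)$ publishes $\pi$ and a constant policy for $\Theta(V/\zeta^2)$ rounds each. It forms the two empirical distributions $\widehat Q$ and $\widehat P$, and returns a maximizer $\widehat h\in\mathcal H$ of $\widehat Qh-\widehat Ph$.

**Lemma 4.1.** *On an admissible instance, with probability at least $0.99$, $\widehat Q$ and $\widehat P$ are within $\zeta$ of $Q_\pi$ and $P$ uniformly on $\mathcal H$. In that case $\Delta(\widehat h)\ge\overline\Delta-4\zeta/(\beta p(\pi))$.*

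A seed therefore gives the supervised rate. The next quantity measures how hard it is to find one.

**Definition 4.2.** The *imitation dimension* of a family $\mathcal I$ of instances is
$$\mathfrak D=\inf_\nu\ \sup_{I\in\mathcal I}\ \frac1{\mathbb E_{\pi\sim\nu}\,p_I(\pi)^2},$$
where $\nu$ ranges over distributions on policies.

Let $N(\mathcal I,\varepsilon)$ be the least number of rounds in which a learner that knows $\mathcal I$ can, on every instance, output $\widehat\pi$ with $\Delta(\widehat\pi)\ge\overline\Delta-\varepsilon$ with probability at least $2/3$.

**Theorem 4.3.** *Let $\mathcal I$ be a family of admissible instances, and let $0<\varepsilon\le\beta$.*

1. *A seed can be found with probability at least $0.97$ in $O(V\mathfrak D\log^2(2\mathfrak D))$ rounds. Consequently,*
$$N(\mathcal I,\varepsilon)=O\big(V\mathfrak D\log^2(2\mathfrak D)+V/\varepsilon^2\big).$$
2. *If all instances have the same honest distribution, then $N(\mathcal I,\varepsilon)\ge\beta^2\mathfrak D/9-1$.*

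**Corollary 4.4.** *A learner that knows only $\mathcal H$ and $\beta$ can find a seed on every admissible instance in $2^{O(V)}$ rounds, with probability at least $0.9$.*

Thus the absence of labels adds only a start-up term to the usual agnostic bound.

**Which classes have a short start-up?** Fix $P$ and $F$. A set $\Gamma$ of qualification profiles then defines a family of instances. Let $\mathrm{SQ}(\Gamma)$ be the largest $k$ for which $\Gamma$ contains $k$ profiles whose pairwise correlation coefficients under $P$ are at most $1/k$ in absolute value. For balanced Boolean profiles this is the usual statistical query dimension.

We say that costs have *exponent* $\kappa>0$ if $F(z)/z^\kappa$ lies between two positive constants on $(0,1]$. Uniform costs on $[0,\bar c]$ have exponent $1$, and $\mathrm{Beta}(\kappa,w)$ costs have exponent $\kappa$. These are the two families used by Zhang et al. (2022).

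**Theorem 4.5.** *Suppose the instances defined by $\Gamma$ are admissible and costs have exponent $\kappa$. Then, with constants that also depend on $F$,*
$$c\,\mathrm{SQ}(\Gamma)^{\min\{1,\kappa\}}\le\mathfrak D\le C\,\mathrm{SQ}(\Gamma)^{1+2\kappa}.$$
*Hence, for a sequence of such families with $\beta$, $F$ and $\varepsilon\le\beta$ fixed and $V$ polynomially bounded, $N(\mathcal I,\varepsilon)$ is polynomially bounded if and only if $\mathrm{SQ}(\Gamma)$ is.*

For example, parities of $d$ uniform bits can be learned from $O(d)$ labels, but they require $2^{\Omega(d)}$ label-free rounds even with unlimited computation. The exponential in Corollary 4.4 is therefore necessary.

There is also a computational counterpart. An *efficient statistical query learner* runs in polynomial time and accesses its data only through estimates of $\mathbb E[\phi(X,Y)]$. Here $\phi$ is efficiently computable with values in $[0,1]$, and the estimates have inverse-polynomial tolerance. Given valid estimates, it reaches any requested error with probability at least $0.99$.

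**Theorem 4.6.** *Suppose $Y$ is a deterministic function of the honest features, from a class with an efficient statistical query learner. Suppose $\alpha\in[\beta,1-\beta]$ and $F(z)\ge c_0z^\kappa$ on $[0,1]$, for known constants $c_0,\kappa>0$. Then a label-free learner achieves error at most $\varepsilon$ on honest features, with probability at least $0.9$, in time polynomial in the problem size and $1/\varepsilon$.*

This covers decision lists (Kearns, 1998) and halfspaces over inputs of bounded bit length (Blum et al., 1998), under any unknown feature distribution.

## 5. Impact of manipulation costs on the speed of learning

The bounds in Theorem 4.3 differ by a factor $V\log^2(2\mathfrak D)$. We now find the exact order of the start-up time in a standard high-dimensional model.

**Assumption 5.1.** $P=\mathcal N(0,I_d)$ with $d\ge4$, and $\gamma(x)=\sigma(\langle\theta,x\rangle)$ for an unknown unit vector $\theta$. The link $\sigma:\mathbb R\to[0,1]$ is non-decreasing and non-constant. Costs are *doubling*: for some $K\ge2$, $F(1)\ge1/K$ and $F(2z)\le KF(z)$ for all $z>0$.

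Logistic, probit and noiseless linear models are included, as are costs of every exponent. The honest distribution carries no information about $\theta$. Under Assumption 5.1, constants depend only on $\sigma$ and $K$. Define
$$T_d=\sum_{k=1}^d\frac1{F\big(\sqrt{k/d}\big)^2}.$$
Let $\pi_w(x)=\mathbf 1(\langle w,x\rangle\ge0)$, $J=\lfloor\log_4d\rfloor$ and $\rho_j=2^j/\sqrt d$. Let $A$ be a sufficiently large constant.

**Algorithm 1.** Draw a uniformly random unit vector $w_0$. For $j=0,\dots,J$:

1. Publish $\pi_{w_j}$ for $m_j$ rounds, where $m_j=\lceil A4^j/F(\rho_j)^2\rceil$ for $j<J$ and $m_J=\lceil Ad/\varepsilon^2\rceil$. In epoch $0$ only, choose between $\pi_{w_0}$ and $\pi_{-w_0}$ by a fair coin in each round.
2. Let $w_{j+1}$ be the mean of the features submitted in this epoch, scaled to unit length.

Return $w_{J+1}$.

**Theorem 5.2.** *Suppose Assumption 5.1 holds.*

1. *For $\varepsilon\in(0,1]$, Algorithm 1 uses $O(T_d+d/\varepsilon^2)$ rounds, and $\|w_{J+1}-\theta\|\le\varepsilon$ with probability at least $0.9$. This remains true if the actual cost CDF is pointwise larger than $F$.*
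2. *Let $\theta$ be uniformly random. The output $\widehat\pi$ of any learner that uses $n$ rounds, even one that knows $\sigma$ and $F$, satisfies*
$$\mathbb E\big[\Delta(\widehat\pi)^2\big]\le C\Big(\frac n{T_d}+\frac1d\Big).$$

By (4), a policy's utility exceeds that of the best constant policy by at most $u_-|\Delta(\pi)|$. So, as $d$ grows, $o(T_d)$ rounds give a vanishing expected gain over ignoring the features. In contrast, $O(T_d)$ rounds recover $\theta$ to any fixed accuracy. For costs with exponent $\kappa$ we obtain three regimes.

| Costs | Start-up time |
|---|---|
| $\kappa<1$ | $\Theta(d)$ |
| $\kappa=1$ (e.g., uniform) | $\Theta(d\log d)$ |
| $\kappa>1$ | $\Theta(d^\kappa)$ |

Supervised learning needs order $d$ labels for the same task. When very cheap imitation is common, labels thus save only a constant factor.

The formula has a simple reading. With $k$ units of information, the learner can offer a benefit of about $\sqrt{k/d}$. A fraction of about $F(\sqrt{k/d})$ then imitates, and the next unit of information takes the inverse square of that fraction in rounds.

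A near-linear start-up does not require Gaussian features or a single-index profile.

**Proposition 5.3.** *Consider an admissible instance on $\mathbb R^d$, $d\ge4$, with $F(z)\ge\beta z$ on $[0,1]$ and $\|\mathbb E_{P_1}X\|\ge\beta$. Suppose $P$ has mean zero and identity covariance, and $P(|\langle w,X\rangle|>r)\le2e^{-\beta r}$ for all unit $w$ and $r>0$. Then a seed can be found with probability at least $0.9$ in $O(d\log^4d+V\log^2d)$ rounds.*

## 6. Fair policies and the impact of fairness interventions

**Learning the strategic fair policy.** Equal opportunity requires the true positive rates themselves, so ranking individuals correctly is not enough. These rates can be identified when each qualification state has a nearly pure region.

**Assumption 6.1** ($(\varepsilon,\mu)$-anchors). For each $y\in\{0,1\}$, some $h_y\in\mathcal H$ satisfies $Ph_y\ge\mu$ and $\Pr(Y=y\mid h_y(X)=1)\ge1-\varepsilon$ on honest features.

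The learner knows $\varepsilon$ and $\mu$, but not the regions. For $\mathcal C\in\{\texttt{EqOpt},\texttt{DP}\}$, let $\mathrm{OPT}^{\mathcal C}$ be the supremum of total utility over exactly fair pairs of policies in the convex hull of $\mathcal H$.

If $\mathcal H$ contains the strict and weak upper level sets of both groups' profiles, the Neyman–Pearson lemma shows that this hull attains every feasible pair $(P_0\pi,P_1\pi)$. In that case $\mathrm{OPT}^{\mathcal C}$ is the full-information optimum over all fair policies.

**Theorem 6.2.** *Let $\varepsilon\in(0,1/2)$, and suppose both groups satisfy Assumptions 3.1 and 6.1. Given a seed for each group, a label-free learner can use*
$$O\Big(\frac V{\varepsilon^2\mu^2}+\frac{\log(1/\varepsilon)}{\varepsilon^3}\Big)$$
*further rounds to output, with probability at least $0.9$, a pair with unfairness at most $C\varepsilon$ and total utility at least $\mathrm{OPT}^{\mathcal C}-C(u_++u_-)\varepsilon$. It needs no further knowledge of the feature distributions, qualification rates or cost distributions.*

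Seeds are supplied by Corollary 4.4, or more quickly by the other results above.

In the one-dimensional setting of Zhang et al. (2022), $\mathcal H$ can be taken to be the half-lines, so the start-up on admissible instances has constant length. If the likelihood ratio ranges over all of $(0,\infty)$, then for each $\varepsilon$ anchors exist with some $\mu>0$. This holds for their Gaussian examples and their Beta fits to FICO scores. On admissible instances of this kind, a learner without labels can match their strategic fair thresholds to any accuracy, in both utility and fairness.

*Remark 6.3.* Some identifying assumption is needed. Suppose $F(1)\le\lambda$ with $0<\lambda<1$, and put $r=\lambda+(1-\lambda)\alpha$. Keep $P_0$ and define
$$P_1'=(1-\lambda)P+\lambda P_1,\qquad\alpha'=\alpha/r,\qquad F'(z)=\min\{1,F(z/r)/\lambda\}.$$
Then $P'=P$, $\Delta'=r\Delta$, and $Q'_\pi=Q_\pi$ for every $\pi$. The two instances are indistinguishable, although their true positive rates differ by $(1-\lambda)(1-\alpha)\Delta(\pi)$.

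**Fairness interventions during learning.** Theorem 6.2 constrains only the final policy. A regulator may also constrain every policy published along the way. An intervention that suppresses manipulation then also suppresses the learner's only source of information about qualification.

**Theorem 6.4.** *Suppose both groups satisfy Assumption 5.1 with the logistic link, costs uniform on $[0,1]$, and unknown directions $\theta_a,\theta_b$.*

1. *Algorithm 1, run on both groups, satisfies `DP` exactly in every round.*
2. *Let $\tau\in[0,1]$. Suppose that for every $(\theta_a,\theta_b)$, all pairs published by a learner have `EqOpt` unfairness at most $\tau$ with probability one. Then for independent uniform directions, its output after $n$ rounds satisfies $\mathbb E[\Delta_s(\widehat\pi_s)^2]\le C(n\tau^2+1)/d$ for each $s$.*
3. *For $\tau\in(0,1]$, some learner obeying this constraint attains the accuracy guarantee of Theorem 5.2 for each group in $O\big((d\log d+d/\varepsilon^2)/\tau^2\big)$ rounds.*

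At $\tau=0$, no amount of data improves on the $O(1/\sqrt d)$ benefit of a random guess. A learner with labels faces no such obstacle, since it can accept everyone while collecting data.

## 7. Discussion

*Scope of the behavioral model.* The results rely on manipulators copying the qualified, and on individuals knowing their own chances under the published policy. Copying need not be perfect. The proof of Theorem 5.2(1) uses only two properties of the features submitted under $\pi_w$. Their component orthogonal to $\theta$ is standard normal, and their component along $\theta$ has bounded variance and mean at least $cF(\langle w,\theta\rangle)$. It therefore covers any model of partial or multi-level imitation with these properties.

*Remaining gaps.* Our general bounds are tight only up to a factor $V\log^2(2\mathfrak D)$, and we do not claim that the rate in Theorem 6.2 is optimal. Theorem 6.4 leaves a factor $\log d$ and concerns constraints that hold with certainty. The cost of maintaining equal opportunity only with high probability is open.

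*Societal impact.* The procedures deliberately induce manipulation, which is costly to individuals, and their early decisions are nearly arbitrary. The results describe what can be inferred from strategic behavior and are not a recommendation to provoke it. They may also be useful to auditors, since the first step of Theorem 6.2 estimates true positive rates from two unlabeled cohorts.

# Appendix

## A. Proofs

We use two standard facts (Vershynin, 2018, Chapters 8 and 5).

**(F1)** For a class of VC dimension $V$, $O(V/\zeta^2)$ independent samples estimate the means of all its members within $\zeta$, with probability at least $0.995$. The same holds for the class of its symmetric differences, which has VC dimension $O(V)$.

**(F2)** If $f$ is $1$-Lipschitz on the unit sphere of $\mathbb R^d$ and $\theta$ is uniform, then $\mathbb E\exp\big(cd(f(\theta)-\mathbb Ef)^2\big)\le2$ for an absolute constant $c>0$.

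### A.1. Proofs for Section 4

**Proof of Lemma 4.1.** The first claim is (F1). On that event, $\widehat h$ maximizes $Q_\pi h-Ph$ over $\mathcal H$ to within $4\zeta$. Now apply (2) and $1-\alpha\ge\beta$. □

**Proof of Theorem 4.3.**

*Part 1.* Choose $\nu$ with $\mathbb E_\nu p^2\ge1/(2\mathfrak D)$ on every instance. We divide the effort among the possible sizes of $p$, as in Levin's work investment strategy (see Goldreich, 2017).

Let $L=\lceil\log_4(4\mathfrak D)\rceil$. Then $4^{-L}\le1/(4\mathfrak D)$ and
$$\mathbb E_\nu p^2\le4^{-L}+\sum_{j=1}^L4^{1-j}\,\nu(p>2^{-j}).$$
So some $j^*\le L$ satisfies $\nu(p>2^{-j^*})\ge4^{j^*}/(16\mathfrak DL)$.

For each $j\le L$, draw $\lceil80\mathfrak DL/4^j\rceil$ policies from $\nu$ and run $\mathrm{Compare}(\pi,\beta^22^{-j}/4)$ on each. Since $4^L\le16\mathfrak D$, this takes $O(V\mathfrak DL^2)$ rounds and produces $M=O(\mathfrak DL)$ candidates. With probability at least $1-e^{-5}$, some policy drawn at level $j^*$ has $p>2^{-j^*}$. By Lemma 4.1, the first such policy produces a good candidate with probability at least $0.99$.

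For each candidate $h$, estimate the score $Q_hh-Ph=(1-\alpha)p(h)\Delta(h)$ within $\beta^3/4$. By Hoeffding's inequality, $O(M\log M)=O(\mathfrak DL^2)$ rounds make all estimates accurate with probability at least $0.99$. A good candidate has score at least $\beta^3$, so the candidate with the highest estimate has score at least $\beta^3/2$. Its score is at most its manipulation probability, so it is a seed. The total failure probability is below $0.03$.

Finally, run Compare on this seed with $\zeta=\beta^4\varepsilon/8$. Lemma 4.1 gives the bound on $N$.

*Part 2.* Take a successful learner with $n$ rounds. Let $\pi_1,\dots,\pi_n$ be its published policies and $\pi_{n+1}$ its output. Let $\mathbb P^\circ$ be the law of its run when all features are independent draws from the common distribution $P$. Let $\nu$ be the law under $\mathbb P^\circ$ of a uniformly chosen one of the $n+1$ policies. This law does not depend on the instance.

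Fix an instance, and let $E$ be the event that $p(\pi_t)\ge\beta$ for some $t\le n+1$. A successful output is good, so $E$ has probability at least $2/3$.

Let $\widetilde{\mathbb P}$ be the law of the run when $p$ is replaced by $\tilde p=p\,\mathbf 1(p<\beta)$. The true and modified runs agree until $E$ occurs, so $\widetilde{\mathbb P}(E)\ge2/3$. By (3), $1+\tilde pg\ge1/2$. Bounding KL divergence by $\chi^2$ divergence,
$$\mathrm{KL}\big(P\,\|\,(1+\tilde pg)P\big)\le P\Big[\frac{\tilde p^2g^2}{1+\tilde pg}\Big]\le\frac{2p^2}\beta.$$
The chain rule gives $\mathrm{KL}(\mathbb P^\circ\|\widetilde{\mathbb P})\le(2/\beta)(n+1)\mathbb E_\nu p^2$.

If $\mathbb P^\circ(E)\le1/3$, Pinsker's inequality shows that this divergence is at least $2/9$, so $(n+1)\mathbb E_\nu p^2\ge\beta/9$. Otherwise the definition of $E$ gives $(n+1)\mathbb E_\nu p^2\ge\beta^2/3$. In both cases $\mathbb E_\nu p^2\ge\beta^2/(9(n+1))$. This holds on every instance, so $\mathfrak D\le9(n+1)/\beta^2$. □

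**Proof of Corollary 4.4.** Draw $m=O(V)$ honest samples. By (F1), with probability at least $0.99$, any $h,h'\in\mathcal H$ that agree on them satisfy $P|h-h'|\le\beta^3/2$. By (1), they then satisfy $|\Delta(h)-\Delta(h')|\le\beta/2$.

Choose one representative for each labeling of the sample realized by $\mathcal H$, and let $\nu$ be uniform on the representatives. Some representative is good, so $\mathbb E_\nu p^2\ge\beta^22^{-m}$. Apply the procedure of Theorem 4.3(1) to this $\nu$, with $2^m/\beta^2$ in place of $\mathfrak D$. □

**Proof of Theorem 4.5.** By (1) and Cauchy–Schwarz, $2\beta\le\overline\Delta\le\mathrm{sd}(\gamma)/(2\alpha(1-\alpha))$. Hence every profile has $\mathrm{sd}(\gamma)\in[2\beta^2,1/2]$.

For the lower bound, take $k$ profiles with pairwise correlations at most $1/k$ in absolute value. Let $e_1,\dots,e_k$ be their standardized versions in $L^2(P)$. Their Gram matrix has norm at most $2$, so $\sum_i\langle\pi,e_i\rangle^2\le2$ for every policy. By (1), $\sum_i\Delta_i(\pi)^2\le C$. With $\kappa'=\min\{1,\kappa\}$, Jensen's inequality gives
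$$\frac1k\sum_ip_i(\pi)^2\le\frac Ck\sum_i|\Delta_i(\pi)|^{2\kappa'}\le Ck^{-\kappa'}.$$
Averaging over any $\nu$ shows that some $i$ has $\mathbb E_\nu p_i^2\le Ck^{-\kappa'}$.

For the upper bound, let $k=\mathrm{SQ}(\Gamma)$, which we may assume is finite. Take a maximal set of profiles with pairwise correlations at most $1/(k+1)$ in absolute value. It has at most $k$ members. By maximality, each $\gamma\in\Gamma$ has absolute correlation above $1/(k+1)$ with some member $\gamma_i$. By (1), one of the policies $\gamma_i$ and $1-\gamma_i$ then has $\Delta\ge c/k$. The uniform distribution on these at most $2k$ policies has $\mathbb E_\nu p^2\ge ck^{-1-2\kappa}$.

The last claim follows from Theorem 4.3. □

**Proof of Theorem 4.6.** Set the query learner's target error to $\beta\varepsilon/2$, and let $\tau\le1$ be its tolerance. A classifier with this error has $\Delta\ge1-\varepsilon/2$. For a query $\phi$, define the policy $\pi_\phi=(1+\phi(\cdot,1)-\phi(\cdot,0))/2$. Then
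$$\mathbb E[\phi(X,Y)]=P\phi(\cdot,0)+\alpha(2P_1\pi_\phi-1).\tag{5}$$
All simulated runs are stopped at the query learner's time bound. All estimates use fresh samples, and polynomially many make them simultaneously accurate with probability at least $0.99$.

*Stage 1.* Run the query learner once for each guess of $\alpha$ on a grid of spacing $\tau/8$ in $[0,1]$. Answer queries by (5), with $P_1$ replaced by $P$ and all means estimated within $\tau/8$. Let $\mathcal L$ contain all the policies $\pi_\phi$ encountered, their complements, and all outputs.

We have $|P_1\pi-P\pi|\le|\Delta(\pi)|$. For the best guess, each answer therefore has error at most $\tau/2+2|\Delta(\pi_\phi)|$. Either some query has $|\Delta(\pi_\phi)|>\tau/4$, or all answers are valid. So, except when the query learner fails on valid answers, some member of $\mathcal L$ has $\Delta\ge\tau/4$.

Publishing a uniformly random member of $\mathcal L$ in each round now gives independent samples from $Q=(1-\bar p)P+\bar pP_1$, where $\bar p\ge p_0:=c_0(\tau/4)^\kappa/|\mathcal L|$.

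*Stage 2.* We have $P_1\pi=P\pi+(Q\pi-P\pi)/\bar p$. Run the query learner for every guess of $\alpha\in[0,1]$ and $1/\bar p\in[1,1/p_0]$ on grids of spacing $\tau/16$. Answer by (5), estimating means under $P$ and $Q$ within $\tau p_0/16$. For the best guesses, $P_1\pi_\phi$ is estimated within $\tau/4$, so all answers are valid. With probability at least $0.99$, that run outputs a classifier with $\Delta\ge1-\varepsilon/2$.

Estimate $Qh-Ph=(1-\alpha)\bar p\Delta(h)$ within $\beta p_0\varepsilon/4$ for every output $h$, and return the one with the highest estimate. It has $\Delta\ge1-\varepsilon$, and its error is at most $1-\Delta$. □

### A.2. Proofs for Section 5

Let $Z$ be standard normal, with CDF $\Phi$ and density $\varphi$. Note that $\alpha=\mathbb E\sigma(Z)\in(0,1)$ does not depend on $\theta$. With $q=\log_2K$, the doubling condition gives
$$F(\lambda z)\le K\lambda^qF(z)\qquad(\lambda\ge1,\ z>0).\tag{6}$$

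**Proof of Theorem 5.2(1).**

*Benefit of a halfspace.* Let $\rho=\langle w,\theta\rangle\ge0$ and $\omega=\rho/\sqrt{1-\rho^2}\ge\rho$. Conditioning on $\langle\theta,X\rangle$,
$$\mathrm{Cov}_P(\pi_w,\gamma)=\int_0^\infty\big(\sigma(z)-\sigma(-z)\big)\big(\Phi(\omega z)-\tfrac12\big)\varphi(z)\,dz.$$
Since $\Phi$ is increasing and concave on $[0,\infty)$, we have $\Phi(\omega z)-\frac12\ge\rho(\Phi(z)-\frac12)$. Since $\sigma$ is non-decreasing and non-constant, it follows that
$$\Delta(\pi_w)\ge c\rho.\tag{7}$$

*One epoch.* Given the past, the features in epoch $j$ are independent with law $(1-p)P+pP_1$ for some $p$. Write $\sqrt{m_j}$ times their mean as $\xi\theta+G$, with $G\perp\theta$. Under both $P$ and $P_1$, the component orthogonal to $\theta$ is standard normal. So $G$ is standard normal on $\theta^\perp$, and $\Pr(\|G\|>4\sqrt d)\le e^{-9d/2}$. The density of the feature law with respect to $P$ is at most $1/\alpha$, so
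$$\mathbb E\xi=\sqrt{m_j}\,p\,\frac{\mathbb E[Z\sigma(Z)]}\alpha\ge c\sqrt{m_j}\,p,\qquad\mathrm{Var}\,\xi\le\frac1\alpha.$$

*Induction.* A coordinate of a uniform unit vector has density at most $0.4\sqrt d$. Thus $|\langle w_0,\theta\rangle|\ge\rho_0/20$ with probability at least $0.96$.

Let $j<J$, and suppose $\langle w_j,\theta\rangle\ge\rho_j/20$, in absolute value when $j=0$. By (6) and (7), $p\ge cF(\rho_j)$. The coin in epoch $0$ loses only a factor $2$. Hence $\mathbb E\xi\ge c\sqrt A\,2^j$. For large $A$, Chebyshev's inequality gives $\Pr(\xi<2^j)\le0.01\cdot4^{-j}$.

Outside the two failure events, $x:=\xi/\|G\|\ge\rho_j/4$. Therefore
$$\langle w_{j+1},\theta\rangle=\frac x{\sqrt{1+x^2}}\ge\frac{\rho_j}{10}=\frac{\rho_{j+1}}{20}.$$

In the last epoch $\rho_J>1/2$, so $p\ge c$. For large $A$, we have $\xi\ge4\sqrt d/\varepsilon$ with probability at least $0.99$. When also $\|G\|\le4\sqrt d$, the angle between $w_{J+1}$ and $\theta$ is acute and has tangent at most $\varepsilon$. This gives $\|w_{J+1}-\theta\|\le\varepsilon$. The failure probabilities sum to less than $0.1$. Only lower bounds on $p$ were used, so a larger cost CDF is harmless.

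*Number of rounds.* By monotonicity of $F$,
$$\frac{4^j}{F(\rho_j)^2}\le\frac43\sum_{4^{j-1}<k\le4^j}\frac1{F(\sqrt{k/d})^2}.$$
Summing over $j<J$ gives $\sum_{j<J}m_j=O(T_d)$. □

The lower bound needs the following fact about arbitrary policies. We show the dependence on $\theta$ by a subscript.

*Claim A.1.* For every policy $\pi$, the map $\theta\mapsto\Delta_\theta(\pi)$ is $C$-Lipschitz. There is a constant $c_1>0$, independent of $\pi$ and $d$, such that $\mathbb E_\theta\exp(c_1d\,\Delta_\theta(\pi)^2)\le2$ for uniform $\theta$.

*Proof.* Fix $x$ and move $\theta$ once around a great circle. Then $\langle\theta,x\rangle$ is a sinusoid, so $\sigma(\langle\theta,x\rangle)$ has total variation at most $2$. For $x\sim P$, the expected variation along an arc is additive over arcs and invariant under rotation. It is therefore proportional to the arc's length. Thus $P|\gamma_\theta-\gamma_{\theta'}|$ is at most the angle between $\theta$ and $\theta'$, and (1) gives the Lipschitz bound.

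Let $\bar\gamma=\mathbb E_\theta\gamma_\theta$, and let $\widehat\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. For independent uniform $\theta,\theta'$,
$$P(\bar\gamma-\alpha)^2=\sum_{k\ge1}\widehat\sigma_k^2\,\mathbb E\langle\theta,\theta'\rangle^k\le\frac1d,$$
because the odd moments vanish and the even ones are at most $1/d$. By (1), $|\mathbb E_\theta\Delta_\theta(\pi)|\le C/\sqrt d$. Combining this with (F2) and taking $c_1$ small enough proves the claim. □

**Proof of Theorem 5.2(2).** Let $\pi_1,\dots,\pi_n$ be the published policies, and let $\pi_{n+1}=\widehat\pi$. Put
$$\Delta_t=\Delta_\theta(\pi_t),\qquad p_t=F(\Delta_t),\qquad S_t=\sum_{i\le t}p_i^2,\qquad v=Pg_\theta^2\le1/\alpha.$$
The value $v$ does not depend on $\theta$.

*Step 1: past manipulation bounds the current benefit.* Let $\mathbb E^\circ$ denote expectation when $\theta$ is uniform and all features are drawn from $P$ independently of $\theta$. By (3), the true law up to round $t$ has density
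$$\ell_t=\prod_{i\le t}\big(1+p_ig_\theta(X_i)\big)$$
with respect to this law. Given $\theta$, the learner's coins and the past, the $i$th factor has second moment $1+vp_i^2\le e^{vp_i^2}$. Hence $\ell_t^2e^{-vS_t}$ is a supermartingale, and $\mathbb E^\circ[\ell_t^2e^{-vS_t}]\le1$.

Under $\mathbb E^\circ$, the policy $\pi_{t+1}$ is independent of $\theta$. Cauchy–Schwarz and Claim A.1 give
$$\mathbb E\,e^{(c_1d\Delta_{t+1}^2-vS_t)/2}=\mathbb E^\circ\big[\ell_te^{-vS_t/2}\cdot e^{c_1d\Delta_{t+1}^2/2}\big]\le\sqrt2.$$
Let $W_t=\max\{0,\,c_1d\Delta_{t+1}^2-vS_t\}$. For $0\le t\le n$ we obtain
$$\Delta_{t+1}^2\le\frac{vS_t+W_t}{c_1d},\qquad\mathbb E\,e^{W_t/2}\le1+\sqrt2.\tag{8}$$

*Step 2: a potential with bounded drift.* Let $\Lambda$ be continuous and piecewise linear, with $\Lambda(0)=0$ and slope $F(\sqrt{k/d})^{-2}$ on $[k-1,k]$ for each integer $k\ge1$. It is increasing and concave, and $\Lambda(d)=T_d$.

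Let $k_t=\lfloor S_t\rfloor+1$. By (8), $\Delta_{t+1}^2\le C(1+W_t)k_t/d$. Concavity and (6) give
$$\Lambda(S_{t+1})-\Lambda(S_t)\le\frac{p_{t+1}^2}{F(\sqrt{k_t/d})^2}\le C(1+W_t)^q.$$
By (8), the right side has bounded expectation. Therefore $\mathbb E\Lambda(S_n)\le Cn$.

*Step 3: conclusion.* Concavity and monotonicity give $\Lambda(z)\ge T_d\min\{z/d,1\}$. Hence $\mathbb E\min\{S_n/d,1\}\le Cn/T_d$. Since $\Delta_{n+1}^2\le1$, (8) implies
$$\Delta_{n+1}^2\le C\min\{S_n/d,1\}+CW_n/d.$$
Taking expectations finishes the proof. □

**Proof of Proposition 5.3.** Let $\theta$ be the direction of $\mathbb E_{P_1}X$. Choose $B=\Theta(\log d)$ so that $2e^{-\beta B}/\beta\le\beta^2/(80\sqrt d)$. Run epochs $0,\dots,J-1$ of Algorithm 1, each of length $\lceil AdB^2J\rceil$, with the policies
$$\pi_w(x)=\frac12+\frac{\mathrm{clip}_{[-B,B]}\langle w,x\rangle}{2B}.$$

By the tail bound and $P_1\le P/\beta$, clipping changes the difference between the means of $\langle w,X\rangle$ under $P_1$ and $P$ by at most $\beta/(40\sqrt d)$. So $\langle w,\theta\rangle\ge\rho_j/20$ implies $\Delta(\pi_w)\ge\beta\rho_j/(80B)$, and hence $p\ge c\rho_j/B$.

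Define $\xi$ and $G$ as before. The mean of the submitted features is parallel to $\theta$, and their law has density at most $1/\beta$ with respect to $P$. Thus
$$\mathbb E\xi\ge c\sqrt{AJ}\,2^j,\qquad\mathrm{Var}\,\xi\le1/\beta,\qquad\mathbb E\|G\|^2\le d/\beta.$$
Put $R=\sqrt{100J/\beta}$. Markov's inequality gives $\|G\|\le R\sqrt d$ except with probability $1/(100J)$. For large $A$, Chebyshev's inequality gives $\xi\ge2^jR/4$ except with probability $0.01\cdot4^{-j}$. So $\xi/\|G\|\ge\rho_j/4$, and the earlier induction applies.

After $O(dB^2J^2)$ rounds, $p(\pi_{w_J})\ge c/B$. By Lemma 4.1, a further $O(VB^2)$ rounds produce a good policy, which is a seed. The failure probabilities sum to less than $0.1$. □

### A.3. Proofs for Section 6

**Proof of Theorem 6.2.** Scale utilities so that $u_++u_-=1$. We may assume that $\varepsilon$ is below a small constant, since otherwise a constant pair of policies suffices. Steps 1 and 2 are carried out for each group.

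*Step 1: the hidden rates.* Let $p\ge\beta^3/2$ be the seed's manipulation probability, and let $Q$ be the feature law it induces. Run Compare with $\zeta=\varepsilon\mu$. For $h\in\mathcal H$ with $Ph>0$,
$$\frac{Qh}{Ph}=1-p+\frac p\alpha\Pr(Y=1\mid h(X)=1)\ \in\ \Big[1-p,\ 1-p+\frac p\alpha\Big].$$
The two anchors come within $\varepsilon/\beta$ of the two endpoints.

Consider all $h\in\mathcal H$ with $\widehat Ph\ge\mu/2$. They include the anchors, and each has $\widehat Qh/\widehat Ph$ within $O(\varepsilon)$ of $Qh/Ph$. The smallest and largest of these empirical ratios therefore estimate the two endpoints within $O(\varepsilon)$. The lower endpoint determines $p$, and the interval has length $p/\alpha\ge\beta^3/2$. We thus obtain estimates $\widehat p$ and $\widehat\alpha$ with error $O(\varepsilon)$.

Define
$$\widehat t(\pi)=\widehat P\pi+\frac{\widehat Q\pi-\widehat P\pi}{\widehat p},\qquad\widehat\Delta(\pi)=\frac{\widehat Q\pi-\widehat P\pi}{\widehat p(1-\widehat\alpha)}.$$
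By (2) and linearity, these estimate $P_1\pi$ and $\Delta(\pi)$ within $O(\varepsilon)$, uniformly on the convex hull of $\mathcal H$. Let $\delta=\Theta(\varepsilon)$ be a known bound on the errors of $\widehat\alpha$, $\widehat P$, $\widehat t$ and $\widehat\Delta$, with $1/\delta$ an integer. The classifier $\widehat h$ returned by Compare maximizes $\widehat\Delta$. Hence $\widehat\Delta(\widehat h)\ge\overline\Delta-\delta$ and $\Delta(\widehat h)\ge\overline\Delta-2\delta\ge\beta$.

*Step 2: the loss from manipulation.* We search a grid, as in posted pricing (Kleinberg & Leighton, 2003). For each $\lambda\in\{0,\delta,2\delta,\dots,1\}$, publish $\lambda\widehat h$. By (2), its acceptance rate exceeds its honest acceptance rate by $(1-\alpha)\psi(\lambda\Delta(\widehat h))$. In $O(\delta^{-3}\log(1/\delta))$ rounds we obtain estimates $\widehat e_\lambda$ of all these quantities within $\delta$, with probability at least $0.99$.

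Call a policy $\pi$ in the convex hull *eligible* if some grid point satisfies $\lambda\widehat\Delta(\widehat h)\ge\widehat\Delta(\pi)+2\delta$. Let $\lambda(\pi)$ be the least such point, and put $z=\lambda(\pi)\Delta(\widehat h)$. Then $z\ge\Delta(\pi)$. By minimality, either $z=0$ or $z\le\Delta(\pi)+5\delta$. Since $\psi$ is nonnegative and non-decreasing with $\psi(0)=0$,
$$\psi(\Delta(\pi))\le\psi(z)\le\psi(\Delta(\pi)+5\delta).\tag{9}$$
For eligible $\pi$, define
$$\widehat U(\pi)=u_+\widehat\alpha\,\widehat t(\pi)-u_-(1-\widehat\alpha)\big(\widehat t(\pi)-\widehat\Delta(\pi)\big)-u_-\widehat e_{\lambda(\pi)}.$$
By (4) and the first inequality in (9), $U(\pi)\ge\widehat U(\pi)-O(\delta)$.

*Step 3: the fair pair.* Let $\omega=5\delta/\beta$, which is at most $1$ for small $\varepsilon$. Consider the eligible pairs whose estimated unfairness is at most $2\omega+2\delta$, using $\widehat t$ for `EqOpt` and $\widehat P$ for `DP`. Output one that maximizes $\sum_sn_s\widehat U_s$ to within $\delta$. Its true unfairness is at most $2\omega+4\delta=O(\varepsilon)$.

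To bound its utility, take any exactly fair pair $(\pi_a^*,\pi_b^*)$ in the convex hull. In each group, set $\pi'=(1-\omega)\pi^*+\omega(1-\widehat h)$. Then $|\pi'-\pi^*|\le\omega$ pointwise. Since $\Delta(\widehat h)\ge\beta$,
$$\Delta(\pi')+5\delta\le\max\{\Delta(\pi^*),0\}\le\overline\Delta.\tag{10}$$
It follows that $\widehat\Delta(\pi')+2\delta\le\overline\Delta-2\delta\le\widehat\Delta(\widehat h)$, so $\pi'$ is eligible. The pair $(\pi_a',\pi_b')$ has estimated unfairness at most $2\omega+2\delta$, so it is among the pairs considered.

By (10), $\psi(\Delta(\pi')+5\delta)\le\psi(\Delta(\pi^*))$. The second inequality in (9) then gives $\widehat U(\pi')\ge U(\pi^*)-O(\delta)$. The output therefore has total utility at least $\sum_sn_sU_s(\pi_s^*)-O(\delta)$. Taking the supremum over fair pairs proves the claim. The total failure probability is at most $0.04$. □

**Proof of Theorem 6.4.**

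*Part 1.* Every policy published by Algorithm 1 has $P\pi_w=1/2$.

*Part 2.* For the logistic link, $\alpha=1/2$ and $\gamma_{-\theta}=1-\gamma_\theta$. Thus $\Delta_{-\theta}(\pi)=-\Delta_\theta(\pi)$, and the true positive rate is $P\pi+\Delta_\theta(\pi)/2$.

Since $\gamma>0$, the densities in (3) are strictly positive. The laws of the learner's run under different pairs $(\theta_a,\theta_b)$ therefore have the same null sets. So, almost surely, each published pair satisfies the constraint simultaneously for a countable dense set of pairs of directions. By the continuity in Claim A.1, it satisfies the constraint for all of them.

Comparing $(\theta_a,\theta_b)$ with $(-\theta_a,\theta_b)$ gives $|\Delta_{\theta_a}(\pi_a)|\le2\tau$. Hence group $a$ has $p_t\le2\tau$ in every round, and $S_n\le4n\tau^2$.

The direction $\theta_b$ and the randomness used to generate group $b$'s features are independent of $\theta_a$, so they can be counted among the learner's coins. Then (8) applies to group $a$ and gives $\mathbb E[\Delta_a(\widehat\pi_a)^2]\le C(n\tau^2+1)/d$. The argument for group $b$ is the same.

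*Part 3.* Run Algorithm 1 with the policies $\tau\pi_w$, multiplying each epoch length by $\lceil\tau^{-2}\rceil$. Both true positive rates lie in $[0,\tau]$, so the constraint holds. With uniform costs, each manipulation probability is multiplied by exactly $\tau$. Thus $\sqrt{m_j}\,p$ does not decrease, and the proof of Theorem 5.2(1) applies unchanged. Finally, $T_d=d\sum_{k\le d}1/k=O(d\log d)$. □
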